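\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\eps}{\varepsilon}

\title{The rescaling factor in the stochastic primal dual\\ fixed point method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic primal dual fixed point method (SPDFP) of Zhu and Zhang takes steps $ck^{-\alpha}$ and multiplies its dual variable by $(\frac{k-1}{k})^{\alpha}$ at iteration $k$. We ask whether this factor, which tends to one, is needed. Replace its exponent by $\beta\in[0,\alpha]$. On strongly convex problems with a Lagrange multiplier, we prove that the worst-case decay exponent of the mean square error of the last iterate is exactly $\min\{\alpha,\,1-\alpha+2\beta\}$. For steps $c/k$, dropping the factor turns the rate $\cO(1/k)$ into arbitrarily slow convergence, and the threshold is the square root of the factor. Retuning does not repair the loss: without the factor, every nonincreasing schedule of small steps has error at least of order $K^{-1/2}$ after $K$ iterations on some quadratic program with three constraints.
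\end{abstract}

\section{Introduction.}
We consider the composite problem
\begin{equation}\label{pb}
x^*=\arg\min_{x\in\R^d}\ f_1(Bx)+f_2(x),\qquad f_2=\frac1N\sum_{i=1}^N f_2^{[i]},
\end{equation}
where $B\in\R^{m\times d}$, the convex function $f_1$ has a simple proximity operator, and $f_2^{[i]}$ is the smooth loss on the $i$th batch of data. The choice $f_1=\mu\|\cdot\|_1$ gives the generalized lasso. The indicator function $f_1=\iota_\cC$ of a closed convex set imposes the constraint $Bx\in\cC$.

\subsection{Motivation.}
Zhu and Zhang \cite{ZZ} obtain SPDFP from the primal dual fixed point method (PDFP) \cite{PDFP,LV} by three changes. They sample the gradient, they use decreasing steps $\gamma_k=ck^{-\alpha}$, and they multiply the stored dual variable by $\gamma_k/\gamma_{k-1}=(\frac{k-1}{k})^\alpha$. The first two changes are standard. The third comes from a change of variables used in their analysis, and it is absent if one simply feeds sampled gradients and decreasing steps to PDFP. Does it affect the rate of convergence?

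To measure its effect, we use the factor $(\frac{k-1}{k})^\beta$ with $0\le\beta\le\alpha$, and set
\begin{equation}\label{tau}
\tau=1-\alpha+2\beta .
\end{equation}
For strongly convex $f_2$, the answer has three parts.
\begin{itemize}
\item Over all problems with a multiplier, the worst-case decay exponent of $\E\|x_k-x^*\|^2$ is $\min\{\alpha,\tau\}$ (Corollary \ref{cor:exact}). So the exponent $\alpha$ survives if and only if $\beta\ge\alpha-\frac12$. For $\alpha=1$ and $\beta=0$ the iterates converge, but with no guaranteed rate.
\item On a fixed problem whose multipliers form a nonempty bounded set, such as the generalized lasso, the factor does not change the guaranteed exponent (Theorem \ref{thm:bounded} and Corollary \ref{cor:rate}).
\item At a finite horizon $K$, the factor matters even for strictly feasible quadratic programs. It separates the error $\cO(1/K)$ from a lower bound $1/(4\sqrt K)$ valid for all nonincreasing schedules with steps at most $1/2$ (Theorem \ref{thm:schedule}).
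\end{itemize}

\subsection{Recent work.}
Rescaling by the ratio of consecutive steps appears in the accelerated three-operator splitting of Davis and Yin \cite{DY}, in its extension to PDFP by Condat, Malinovsky and Richt\'arik \cite{CMR}, and in nonstationary Douglas--Rachford splitting \cite{LT}. Atenas et al.\ \cite{ABDT} treat such corrections abstractly, as maps between fixed point sets. Splitting with varying steps and no rescaling is also in use \cite{YGS}. We know of no earlier determination of what the omission costs.

The closest stochastic results are those of \cite{ZZ} and of Yurtsever, V\~u and Cevher \cite{YVC}; see Table \ref{tab:old}. Both concern rescaled methods. For steps $ck^{-\alpha}$, the former assumes that $B$ has full row rank, and the latter assumes that the dual iterates are bounded in mean square. Our main upper bound needs neither hypothesis, and for $\tau>0$ it gives convergence even when no multiplier exists. Last-iterate bounds for a different primal dual method are given in \cite{BK}.

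We borrow three ideas. Comparing an iterate with a running average of earlier ones is due to Zamani and Glineur \cite{ZG}, following Shamir and Zhang \cite{SZ}; see \cite{LZ,CR} for proximal stochastic gradient descent. We apply this to the dual variable only. Our Lyapunov function resembles the smoothed gap of \cite{TFC}, with the sign of the quadratic term reversed. Our examples fit a convex set to a prescribed trajectory, as in performance estimation \cite{THG}.

\begin{table}[ht]
\centering\small
\caption{Bounds on $\E\|x_k-x^*\|^2$ when a multiplier exists}\label{tab:old}
\begin{tabular}{lllll}
\hline\hline
Source & rescaling & steps & further hypothesis & rate\\ \hline
\cite{DY,CMR} & full & special, of order $1/k$ & exact gradients & $k^{-2}$\\
\cite[Thm.~1]{YVC} & full & special, of order $1/k$ & -- & $k^{-1}$\\
\cite[Thm.~2]{YVC} & full & $ck^{-\alpha}$ & bounded dual iterates & $k^{-\alpha}$\\
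\cite{ZZ} & full & $ck^{-\alpha}$ & full row rank & $k^{-\alpha}$\\ \hline
This paper & any $\beta\in[0,\alpha]$ & $ck^{-\alpha}$ & -- & $k^{-\alpha}\log k+k^{-\tau}$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization of this paper.}
Section 2 fixes the assumptions and Section 3 states the algorithm. Upper bounds are proved in Section 4 and lower bounds in Section 5. The one-step computations are in the Appendix.

\section{Preliminaries.}
The following assumption is always in force.
\begin{assumption}\label{as:pb}
The function $f_1$ is proper, lower semicontinuous, convex, and finite at some point of the range of $B$. Each $f_2^{[i]}$ is convex with $L$-Lipschitz gradient, and $f_2$ is $\nu$-strongly convex with $\nu>0$.
\end{assumption}
Then \eqref{pb} has a unique solution $x^*$, with value $F^*$, and there is $\sigma\ge0$ such that
\begin{equation}\label{noise}
\|\nabla f_2^{[i]}(x)-\nabla f_2(x)\|^2\le\sigma^2(1+\|x-x^*\|^2)\qquad\text{for all } i,x .
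\end{equation}
For exact gradients we take $\sigma=0$.

\begin{definition}
Let $f_1^*$ be the convex conjugate of $f_1$, and put
\[
\cL(x,w)=f_2(x)+\langle w,Bx\rangle-f_1^*(w),\quad
D(w)=F^*-\cL(x^*,w),\quad G(w)=F^*-\min_x\cL(x,w).
\]
A \emph{multiplier} is a vector $w\in\partial f_1(Bx^*)$ with $B^Tw=-\nabla f_2(x^*)$. The set of multipliers is $W$.
\end{definition}
By the Fenchel--Young inequality, $G\ge D\ge0$, and $D(w)=0$ exactly when $w\in\partial f_1(Bx^*)$. The zero set of $G$ is $W$. It may be empty, but $\inf G=0$ by Fenchel duality, because $f_2^*$ is finite everywhere \cite[Cor.~31.2.1]{R}. For $w\in\operatorname{dom}f_1^*$, let $x(w)$ minimize $\cL(\cdot,w)$. Strong convexity gives
\begin{equation}\label{sc}
F^*-\cL(x,w)\le G(w)-\tfrac\nu2\|x-x(w)\|^2,\qquad\text{and hence}\qquad \tfrac\nu2\|x^*-x(w)\|^2\le G(w).
\end{equation}

\begin{lemma}[Chung \cite{Chung}]\label{lem:chung}
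Let $\gamma_k=ck^{-\alpha}$, where $0<\alpha<1$, or $\alpha=1$ and $c\nu>1$. If $0\le s_{k+1}\le(1-\nu\gamma_k)s_k+C\gamma_k^2$ for large $k$, then $s_k=\cO(k^{-\alpha})$.
\end{lemma}

\begin{lemma}[Robbins--Siegmund \cite{RS}]\label{lem:rs}
Let $V_k,U_k\ge0$ be adapted to a filtration with conditional expectations $\E_k$. Suppose that $\E_kV_{k+1}\le(1+\eta_k)V_k-U_k+\eta_k$, where the constants $\eta_k\ge0$ are summable. Then almost surely $V_k$ converges and $\sum U_k<\infty$.
\end{lemma}

\section{Algorithms.}
Fix $\lambda>0$ with $\lambda\|B\|^2\le1$, and put $M=I-\lambda BB^T\succeq0$.
\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{Algorithm 1: SPDFP with factors $\theta_k$}\\[2pt]
Step 1: Choose $x_1\in\R^d$ and $v_1\in\R^m$.\\
Step 2: For $k=1,2,\dots$, draw $i_k$ uniformly from $\{1,\dots,N\}$, independently of the past, and set
\begin{align*}
x_{k+\frac12}&=x_k-\gamma_k\nabla f_2^{[i_k]}(x_k),\\
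v_{k+1}&=\big(I-\Prox_{\frac{\gamma_k}{\lambda}f_1}\big)\big(Bx_{k+\frac12}+\theta_kMv_k\big),\\
x_{k+1}&=x_{k+\frac12}-\lambda B^Tv_{k+1}.
\end{align*}
\end{minipage}}
\end{center}

\begin{assumption}\label{as:par}
We have $\gamma_k=ck^{-\alpha}$, $\theta_1=1$ and $\theta_k=(\frac{k-1}{k})^\beta$ for $k\ge2$, where $c>0$, $0<\alpha\le1$ and $0\le\beta\le\alpha$. If $\alpha=1$, then $c\nu\ge2$.
\end{assumption}
The case $\beta=\alpha$ is Algorithm 2 of \cite{ZZ}, up to the scaling of $v_1$. The case $\beta=0$ omits the factor. Assumption \ref{as:par} is used everywhere except in Lemmas \ref{lem:form} and \ref{lem:step} and Section 5.2, which allow other sequences.

Fix any $\gamma_0>0$ and define
\begin{equation}\label{defs}
w_k=\frac{\lambda v_k}{\gamma_{k-1}},\qquad \rho_k=\frac{\theta_k\gamma_{k-1}}{\gamma_k},\qquad
y_{k+1}=Bx_{k+1}+M(\theta_kv_k-v_{k+1}).
\end{equation}
\begin{lemma}\label{lem:form}
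A sequence $(x_k,v_k)$ is generated by Algorithm 1 if and only if, for every $k$,
\begin{equation}\label{form}
x_{k+1}=x_k-\gamma_k\nabla f_2^{[i_k]}(x_k)-\lambda B^Tv_{k+1}
\qquad\text{and}\qquad w_{k+1}\in\partial f_1(y_{k+1}).
\end{equation}
\end{lemma}
\begin{proof} See Section 7.1. \end{proof}

Thus $w_k$ is the current estimate of a multiplier, and
\begin{equation}\label{res}
y_{k+1}-Bx_{k+1}=\frac{\gamma_k}{\lambda}M(\rho_kw_k-w_{k+1}).
\end{equation}
The full factor gives $\rho_k=1$. A weaker one inflates this estimate at each step, by a ratio that satisfies $0\le\rho_k-1\le 1/(k-1)$ for $k\ge2$.

\begin{remark}\label{rk:dy}
Let $\lambda=1$, $B=[I;0]$ and $\theta_k\equiv1$. Put $\Pi=BB^T$ and $z_k=Bx_k-Mv_k$. Then
\[
z_{k+1}=z_k-\Pi z_k+\Prox_{\gamma_kf_1}\big(2\Pi z_k-z_k-\gamma_kB\nabla f_2^{[i_k]}(x_k)\big).
\]
This is Davis--Yin splitting without rescaling. The lower bounds of Section 5 for $\theta_k\equiv1$ therefore apply to that method too.
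\end{remark}

\section{Convergence analysis.}
Write $\xi_k=\nabla f_2^{[i_k]}(x_k)-\nabla f_2(x_k)$, and let $\E_k$ be the expectation given $i_1,\dots,i_{k-1}$. Each iterate takes finitely many values, so all expectations below are finite. We use the seminorm
\[
\|w\|_*^2=\lambda^{-1}\langle w,Mw\rangle=\lambda^{-1}\|w\|^2-\|B^Tw\|^2 .
\]
Constants $C$ may depend on the problem, the parameters and the starting point. They do not depend on the iteration indices or on the comparison vector $w$.

\begin{lemma}\label{lem:step}
\emph{(i)} If $\gamma_kL\le\frac12$, then for all $x\in\R^d$ and $w\in\operatorname{dom}f_1^*$,
\begin{equation}\label{step1}
\begin{aligned}
&\cL(x_{k+1},w)-\cL(x,w_{k+1})+\frac{\|x_{k+1}-x\|^2}{2\gamma_k}+\frac{\gamma_k}{2}\|w_{k+1}-w\|_*^2\\
&\qquad\le\frac{1-\nu\gamma_k}{2\gamma_k}\|x_k-x\|^2+\frac{\gamma_k}2\|\rho_kw_k-w\|_*^2+\langle\xi_k,x-x_k\rangle+\gamma_k\|\xi_k\|^2 .
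\end{aligned}
\end{equation}
\emph{(ii)} If $w^*\in W$ and $u_k=\gamma_{k-1}(w_k-w^*)$, then
\begin{equation}\label{step2}
\begin{aligned}
&\|x_{k+1}-x^*\|^2+\|u_{k+1}\|_*^2+\|B^Tu_{k+1}\|^2+2\gamma_kD(w_{k+1})\\
&\qquad\le\big\|x_k-x^*-\gamma_k\big(\nabla f_2^{[i_k]}(x_k)-\nabla f_2(x^*)\big)\big\|^2+\|\theta_ku_k+(\rho_k-1)\gamma_kw^*\|_*^2 .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof} See Section 7.2. \end{proof}

Part (ii) is a variant of \cite[Lemma 4.1]{ZZ}. By \eqref{noise} and strong convexity, its first term on the right satisfies, for large $k$,
\begin{equation}\label{contr}
\E_k\big\|x_k-x^*-\gamma_k\big(\nabla f_2^{[i_k]}(x_k)-\nabla f_2(x^*)\big)\big\|^2\le(1-\nu\gamma_k)\|x_k-x^*\|^2+\sigma^2\gamma_k^2 .
\end{equation}

\subsection{Bounded multipliers.}
We begin with a case in which the factor can be dropped. It includes every problem where $B$ has full row rank or $f_1$ is finite everywhere. We take $\alpha>\frac12$, since $\tau\ge\alpha$ otherwise.

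\begin{theorem}\label{thm:bounded}
If $W$ is nonempty and bounded and $\alpha>\frac12$, then $\E\|x_k-x^*\|^2=\cO(k^{-\alpha})$ for every $\beta\in[0,\alpha]$.
\end{theorem}
\begin{proof}
Fix $w^*\in W$. For large $k$ the maps $I-\gamma_k\nabla f_2^{[i]}$ are nonexpansive. By \eqref{step2}, the quantity $(\|x_k-x^*\|^2+\lambda^{-1}\|u_k\|^2)^{1/2}$ then grows by at most $C\gamma_k$ in step $k$. Since $\alpha>\frac12$, this gives $\|u_{k+1}\|\le C\sum_{j\le k}\gamma_j=o(1/\gamma_k)$, uniformly over all samples.

The lower semicontinuous convex function $D(w)+\|B^T(w-w^*)\|\ge0$ vanishes exactly on the bounded set $W$. So there are $\delta,R>0$ such that it is at least $\delta\|w-w^*\|$ whenever $\|w-w^*\|\ge R$. If $\|u_{k+1}\|\ge R\gamma_k$ and $k$ is large, we obtain
\[
\|B^Tu_{k+1}\|^2+2\gamma_kD(w_{k+1})\ge\min\big\{\delta\|u_{k+1}\|,\tfrac14\delta^2\|u_{k+1}\|^2\big\}\ge3\nu\gamma_k\|u_{k+1}\|_*^2 .
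\]
If $\|u_{k+1}\|<R\gamma_k$, the last expression is at most $C\gamma_k^3$. By Young's inequality, the last term of \eqref{step2} is at most $(1+\nu\gamma_k)\|u_k\|_*^2+C\gamma_k^2$. Also $1+\nu\gamma_k\le(1-\nu\gamma_k)(1+3\nu\gamma_{k-1})$ for large $k$. Together with \eqref{contr}, this shows that Lemma \ref{lem:chung} applies to
$s_k=\E\|x_k-x^*\|^2+(1+3\nu\gamma_{k-1})\E\|u_k\|_*^2$.
\end{proof}

\subsection{Unbounded or missing multipliers.}
We now assume nothing about $W$. Choose $k_0\ge2$ such that $\gamma_kL\le\frac12$ and $\nu\gamma_k\ge2/k$ for all $k\ge k_0$. For $w\in\operatorname{dom}f_1^*$, put
\[
a_k=\E\big(\|x_k-x^*\|^2+\gamma_{k-1}^2\|w_k-w\|_*^2\big),\qquad
\sigma_K^2=\sigma^2\Big(1+\max_{k\le K}\E\|x_k-x^*\|^2\Big).
\]
Put also
\begin{equation}\label{epsK}
\eps_K=\begin{cases}K^{-\tau}&\text{if }\tau<\alpha,\\ K^{-1}&\text{if }\alpha=1<\tau,\\ K^{-\alpha}\log K&\text{otherwise,}\end{cases}
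\qquad Q_K=\sigma_K^2\eps_K+(1+\|w\|^2)K^{-\tau}+G(w).
\end{equation}

\begin{lemma}\label{lem:energy}
If $\tau>0$, $K\ge2k_0+2$ and $K/2\le k\le K+1$, then $a_k\le CK\gamma_KQ_K$.
\end{lemma}
\begin{proof}
Let $k_0\le k\le K$. Take $x=x^*$ in \eqref{step1} and multiply by $2\gamma_k$. We have $\cL(x_{k+1},w)-\cL(x^*,w_{k+1})\ge-G(w)$ and $1-\nu\gamma_k\le1-2/k\le\theta_k^2$. Minkowski's inequality gives
\[
a_{k+1}\le\big(\theta_k\sqrt{a_k}+(\theta_k\gamma_{k-1}-\gamma_k)\|w\|_*\big)^2+2\gamma_k^2\sigma_K^2+2\gamma_kG(w).
\]
Multiply by $k^{2\beta}$. The numbers $k^\beta(\theta_k\gamma_{k-1}-\gamma_k)=c\big((k-1)^{\beta-\alpha}-k^{\beta-\alpha}\big)$ are nonnegative, with sum at most $c$. By induction,
\[
k^\beta\sqrt{a_{k+1}}\le c\|w\|_*+\Big(k_0^{2\beta}a_{k_0}+2\sum_{j=k_0}^k\big(c^2\sigma_K^2\,j^{\tau-\alpha-1}+c\,G(w)j^{\tau-1}\big)\Big)^{1/2}.
\]
Since $a_{k_0}\le C(1+\|w\|^2)$, it follows that $k^{2\beta}a_{k+1}\le CK^\tau Q_K$. Finally, $K^{\tau-2\beta}=K\gamma_K/c$.
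\end{proof}

For $\alpha<1$, this estimate loses the unbounded factor $K\gamma_K$. The next theorem removes that loss from the primal error.

\begin{theorem}\label{thm:upper}
Let $\tau>0$, that is, $(\alpha,\beta)\ne(1,0)$. For all $K\ge2$ and $w\in\operatorname{dom}f_1^*$,
\begin{equation}\label{upper}
\E\|x_{K+1}-x^*\|^2\le C\big(\sigma^2\eps_K+(1+\|w\|^2)K^{-\tau}+G(w)\big).
\end{equation}
\end{theorem}
\begin{proof}
We may assume $K\ge2k_0+2$. Put $l=\lceil K/2\rceil$ and $n=\lceil4/(\nu\gamma_K)\rceil$. For $l-1\le k\le K$ define
\[
\kappa_k=\frac1{K+n-k},\qquad r_{k+1}=\frac{\kappa_k}{\gamma_k},\qquad t_{k+1}=\frac{\kappa_k\gamma_k}{(1-\kappa_k)^2}.
\]
Then $\kappa_k\le\nu\gamma_k/4\le1/8$, $r_{k+1}\le\nu/4$ and $r_{K+1}\ge\nu/5$. For $l\le k\le K$, writing $j=K+n-k$, we have
\begin{align}
\frac{(1-\kappa_k)r_k}{r_{k+1}}&=\frac{j-1}{j+1}\,\frac{\gamma_k}{\gamma_{k-1}}\ge1-\frac2j-\frac1k\ge1-\nu\gamma_k,\label{w1}\\
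\kappa_k(1+\kappa_k)\gamma_k&=\frac{j+1}{j^2}\gamma_k\le\frac{j+1}{j^2}\gamma_{k-1}=t_k.\label{w2}
\end{align}
Let $\bar w_l=w$ and $\bar w_{k+1}=(1-\kappa_k)\bar w_k+\kappa_kw_{k+1}$. These vectors lie in $\operatorname{dom}f_1^*$. Define
\[
A_k(x)=F^*-\cL(x,\bar w_k)+\frac{r_k}2\|x-x_k\|^2,\qquad S_k=\max_xA_k(x),\qquad V_k=S_k+\frac{t_k}2\|w_k-\bar w_k\|_*^2 .
\]
The function $A_k$ is $\frac34\nu$-strongly concave, and its maximizer $\hat x_k$ is determined by $i_1,\dots,i_{k-1}$. Abbreviate $\kappa=\kappa_k$, $\gamma=\gamma_k$ and $\Xi=\frac{\kappa\gamma}2\|\rho_kw_k-\bar w_k\|_*^2+\kappa\gamma\|\xi_k\|^2$. For every $x$,
\begin{align*}
&A_{k+1}(x)+\frac{t_{k+1}}2\|w_{k+1}-\bar w_{k+1}\|_*^2\\
&\overset{(1)}\le(1-\kappa)\big(F^*-\cL(x,\bar w_k)\big)+\kappa\Big(F^*-\cL(x,w_{k+1})+\frac{\|x_{k+1}-x\|^2}{2\gamma}+\frac\gamma2\|w_{k+1}-\bar w_k\|_*^2\Big)\\
&\overset{(2)}\le(1-\kappa)A_k(x)+\kappa\big(F^*-\cL(x_{k+1},\bar w_k)\big)+\kappa\langle\xi_k,x-x_k\rangle+\Xi\\
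&\overset{(3)}\le S_k-\frac\nu4\|x-\hat x_k\|^2+\kappa\langle\xi_k,x-x_k\rangle+\Xi\\
&\overset{(4)}\le V_k+\kappa\langle\xi_k,\hat x_k-x_k\rangle+2\kappa\gamma\|\xi_k\|^2+\gamma(\rho_k-1)^2\|w_k\|_*^2,
\end{align*}
with the following justifications.
\begin{itemize}
\item Step (1): $\cL(x,\cdot)$ is concave, and $w_{k+1}-\bar w_{k+1}=(1-\kappa)(w_{k+1}-\bar w_k)$.
\item Step (2): apply \eqref{step1} with $\bar w_k$ in place of $w$, and then \eqref{w1}.
\item Step (3): $A_k(x)\le S_k-\frac38\nu\|x-\hat x_k\|^2$, and $F^*-\cL(x_{k+1},\bar w_k)\le A_k(x_{k+1})\le S_k$.
\item Step (4): first, $\kappa\langle\xi_k,x-\hat x_k\rangle-\frac\nu4\|x-\hat x_k\|^2\le\kappa^2\|\xi_k\|^2/\nu\le\kappa\gamma\|\xi_k\|^2$. Second, combine \eqref{w2} with
\[
\|\rho_kw_k-\bar w_k\|_*^2\le(1+\kappa)\|w_k-\bar w_k\|_*^2+(1+\kappa^{-1})(\rho_k-1)^2\|w_k\|_*^2 .
\]
\end{itemize}
Maximize over $x$, take expectations and sum. Since $\E_k\xi_k=0$,
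\begin{equation}\label{sumV}
\E V_{K+1}\le\E V_l+2\sigma_K^2\sum_{k=l}^K\kappa_k\gamma_k+\sum_{k=l}^K\gamma_k(\rho_k-1)^2\,\E\|w_k\|_*^2 .
\end{equation}

Each of the three terms is at most $CQ_K$. For the first, split $x-x_l$ at the points $x(w)$ and $x^*$. Then \eqref{sc} and $r_l\le\nu/4$ give $S_l\le2G(w)+2r_l\|x_l-x^*\|^2$. Also $t_l\le4r_l\gamma_{l-1}^2$ and $r_l\le2/(K\gamma_K)$. So Lemma \ref{lem:energy} gives
\[
\E V_l\le2G(w)+4a_l/(K\gamma_K)\le CQ_K .
\]
For the second, $K/n\le CK^{1-\alpha}$ implies
\[
\sum_{k=l}^K\kappa_k\gamma_k\le2\gamma_K\big(1+\log(1+K/n)\big)\le C\eps_K .
\]
For the third, $\E\|w_k\|_*^2\le2a_k/\gamma_K^2+2\|w\|_*^2$. Hence this term is at most
\[
\frac C{K\gamma_K}\max_{l\le k\le K}a_k+C\|w\|^2K^{-1-\alpha}\le CQ_K,
\]
because $\tau\le1+\alpha$.

On the other hand, $V_{K+1}\ge A_{K+1}(x^*)\ge\frac\nu{10}\|x_{K+1}-x^*\|^2$. Thus $\E\|x_{K+1}-x^*\|^2\le CQ_K$. Fix one vector $w$ for a moment. As $\eps_K\to0$, for large $K$ this bound gives
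\[
\E\|x_{K+1}-x^*\|^2\le C+\tfrac12\max_{k\le K}\E\|x_k-x^*\|^2 .
\]
So the mean square errors are bounded, and $\sigma_K^2\le C\sigma^2$. This proves \eqref{upper}.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\tau>0$. Then $\E\|x_k-x^*\|^2\to0$. If a multiplier exists, then $\E\|x_k-x^*\|^2=\cO(\eps_k)$. If in addition the gradients are exact, then $\|x_k-x^*\|^2=\cO(k^{-\tau})$.
\end{corollary}
\begin{proof}
For the first claim, let $K\to\infty$ in \eqref{upper} and use $\inf G=0$. For the others, take $w\in W$.
\end{proof}

The remaining case is the step $c/k$ with no factor.

\begin{theorem}\label{thm:as}
If $(\alpha,\beta)=(1,0)$ and a multiplier exists, then $x_k\to x^*$ almost surely.
\end{theorem}
\begin{proof}
Fix $w^*\in W$, and let $z$ belong to the recession cone $W_\infty$ of $W$, so that $B^Tz=0$. In step $k$, apply \eqref{step2} with the multiplier $w^*+z/\gamma_k$. This replaces $u_{k+1}$ by $u_{k+1}-z$, and the last term becomes
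\[
\|u_k-z+(\gamma_{k-1}-\gamma_k)w^*\|_*^2\le(1+Ck^{-2})\|u_k-z\|_*^2+Ck^{-2}.
\]
By \eqref{contr} and Lemma \ref{lem:rs}, the sequence $\Phi_k(z)=\|x_k-x^*\|^2+\|u_k-z\|_*^2$ converges almost surely. Using a countable dense subset of $W_\infty$, we may assume that it converges for all $z\in W_\infty$ at once. Taking expectations with $z=0$ and summing also gives, almost surely,
\[
\sum_k\big(\gamma_k\|x_k-x^*\|^2+\|B^Tu_{k+1}\|^2+\gamma_kD(w_{k+1})\big)<\infty .
\]
Hence $u_k$ is bounded, and along some subsequence $x_k\to x^*$ and $u_k\to z$, where $B^Tz=0$. For fixed $t>0$ and large $k$, convexity gives $D(w^*+tu_k)\le t\gamma_{k-1}D(w_k)\to0$. So $D(w^*+tz)=0$, which shows that $z\in W_\infty$. The convergent sequence $\Phi_k(z)$ therefore has limit zero.
\end{proof}

Table \ref{tab:new} collects these results, together with the lower bound of the next section.

\begin{table}[ht]
\centering
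\caption{Behavior of $\E\|x_k-x^*\|^2$ under Algorithm 1}\label{tab:new}
\begin{tabular}{|l|l|l|}
\hline
Multipliers & Parameters & Guarantee\\ \hline
exist, bounded & $\alpha>\frac12$, any $\beta$ & $\cO(k^{-\alpha})$\\ \hline
exist & $\alpha=1$, $\beta>\frac12$ & $\cO(k^{-1})$\\ \hline
exist & $\beta\ge\alpha-\frac12$ & $\cO(k^{-\alpha}\log k)$\\ \hline
exist & $\beta<\alpha-\frac12$, $\tau>0$ & $\cO(k^{-\tau})$, not improvable\\ \hline
exist & $\alpha=1$, $\beta=0$ & no rate; $x_k\to x^*$ almost surely\\ \hline
not assumed & $\tau>0$ & tends to zero\\ \hline
\end{tabular}
\end{table}

\section{Worst-case examples.}
All examples in this section have
\begin{equation}\label{class}
f_2(x)=\tfrac\nu2\|x\|^2,\qquad B=[I;0],\qquad f_1=\iota_\cC\ \text{ with }0\in\cC,\qquad v_1=0 .
\end{equation}
So $x^*=0$, and the dual variable starts at the multiplier $0$. The second condition in \eqref{form} now says that $y_{k+1}$ maximizes $\langle v_{k+1},\cdot\rangle$ over $\cC$.

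Both constructions use the same mechanism. An early projection moves part of the primal error into the component of $v_k$ in $\ker B^T$, on which strong convexity does not act. That component later leaks back into $x_k$. The product of the factors, $k^{-\beta}$, limits how much of it is left to leak.

\subsection{A fixed problem.}
\begin{theorem}\label{thm:lower}
Let $0<\lambda\le1$ and $c\nu\ne1$. Let $b:[1,\infty)\to(0,\infty)$ be a $C^2$ function with
\begin{equation}\label{slow}
\frac{tb'(t)}{b(t)}\to0,\qquad\frac{t^2b''(t)}{b(t)}\to0\quad(t\to\infty),\qquad\int_1^\infty\frac{b(t)}t\,dt<\infty .
\end{equation}
There are a compact convex set $\cC\subset\R^4$ and a point $x_1\in\R^2$ such that Algorithm 1 on \eqref{class}, with exact gradients, satisfies
\[
\|x_k-x^*\|^2\ge b(k)^2k^{-\tau}\qquad\text{for all large }k .
\]
\end{theorem}
\begin{proof}
We construct $(x_k,v_k)$ satisfying the first equation of \eqref{form}, such that $y_k\to0$ and
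\begin{equation}\label{interp}
\langle v_k,y_k-y_j\rangle\ge0\qquad\text{for all }j,k\ge2 .
\end{equation}
By Lemma \ref{lem:form}, this is the trajectory of Algorithm 1 when $\cC$ is the closed convex hull of the points $y_k$. Since the whole trajectory can be rescaled, it suffices to obtain $\|x_k\|\ge\eps\, b(k)k^{-\tau/2}$ for some $\eps>0$. Constants below do not depend on $\eps$ or on the number $\zeta_1$ introduced next.

\smallskip\noindent\textbf{i) Form of the trajectory.}
Let $\pi_k=\prod_{i<k}(1-\nu\gamma_i)$, so that $\pi_2\ne0$ and $\pi_k\to0$. Choose $l\ge2$ maximizing $|\pi_k|$ over $k\ge2$. The steps decrease strictly, so there is at most one other maximizer, and there $\pi_k=-\pi_l$. Thus
\begin{equation}\label{gap}
\sup_{k\ge2,\ k\ne l}\pi_k/\pi_l<1 .
\end{equation}
Put $\psi(t)=b(t)t^{-\tau/2}$ and $\Theta_k=(k-1)^{-\beta}$, so that $\theta_k\Theta_k=\Theta_{k+1}$ for $k\ge2$. Let $\chi_k=0$ for $k\le l$ and $\chi_k=\psi(k)$ for $k>l$. We take $x_k=(\eps\chi_k,\zeta_k)$ and
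\[
v_k=0\ \ (k<l),\qquad v_l=(0,1,\Theta_lP_l,\Theta_lR_l),\qquad v_k=\Theta_k(-\eps e_k,0,P_k,R_k)\ \ (k>l).
\]
The number $\zeta_1$ and the positive sequences $P_k,R_k$ are chosen below. The first equation of \eqref{form} determines $\zeta_k$ from $\zeta_1$, and it gives
\[
e_{k+1}=\lambda^{-1}k^\beta(\chi_{k+1}-\chi_k+\nu\gamma_k\chi_k)\quad(k\ge l);\qquad\text{we set } e_l=0 .
\]
By \eqref{defs},
\[
y_k=(0,Z_k,0,0)\ \ (k<l),\quad y_l=(0,Z_l,-\Theta_lP_l,-\Theta_lR_l),\quad y_k=(\eps X_k,Z_k,p_k,-q_k)\ \ (k>l).
\]
Here $Z_k\to0$, $|Z_k-\zeta_1\pi_k|\le C$, and
\[
X_k=\chi_k+(1-\lambda)\Theta_k(e_k-e_{k-1}),\quad p_k=\Theta_k(P_{k-1}-P_k),\quad q_k=\Theta_k(R_k-R_{k-1}).
\]

\noindent\textbf{ii) Choice of $P_k$.}
Take a strictly decreasing sequence $(p_k)_{k>l}$ that equals $b(k)k^{-1-\beta}$ for large $k$. Put $P_k=\sum_{j>k}p_j/\Theta_j$, which is finite by \eqref{slow}. The terms $k<j\le2k$ show that $b(k)\le CP_k$. In particular, $b(k)\to0$.

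Let $\omega=(1+\alpha)/2=1+\beta-\tau/2$. By \eqref{slow}, $t\psi'/\psi\to-\frac\tau2$ and $t^2\psi''/\psi\to\frac\tau2(\frac\tau2+1)$. For $k>l$, the number $e_{k+1}$ is the value at $t=k$ of
\[
\lambda^{-1}t^\beta\Big(c\nu t^{-\alpha}\psi(t)+\int_t^{t+1}\psi'(s)\,ds\Big).
\]
Estimating this function and its derivative gives
\begin{equation}\label{easy}
e_k\sim Ab(k)k^{-\omega},\qquad e_k-e_{k+1}\sim\omega e_k/k,
\end{equation}
where $A=c\nu/\lambda$ if $\alpha<1$, and $A=(c\nu-\beta)/\lambda>0$ if $\alpha=1$. Consequently $X_k\sim\psi(k)\sim k^\omega p_k$ and $|X_{k+1}-X_k|\le C\psi(k)/k$. Also $p_k-p_{k+1}\sim(1+\beta)p_k/k$. So for all $k>l$,
\begin{equation}\label{ratios}
|X_{k+1}-X_k|\le Ck^\omega(p_k-p_{k+1}),\qquad|X_k|\le Ck^\omega p_k,\qquad|e_k|\le Ck^{-\omega}P_k .
\end{equation}

\noindent\textbf{iii) Choice of $R_k$.}
For $k>l$, put $h_k=P_k(p_k-p_{k+1})+\eps^2e_k(X_{k+1}-X_k)$. If $\eps$ is small, \eqref{ratios} gives $0\le h_k\le2P_k(p_k-p_{k+1})$, and so $\sum_{j\ge k}h_j\le2P_kp_k$. Consider the equations
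\begin{equation}\label{fix}
R_k=3P_l-\sum_{i>k}\frac1{\Theta_i}\sum_{j\ge i}\frac{h_j}{R_j},\qquad k\ge l .
\end{equation}
If every $R_j$ lies in $[\frac32P_l,3P_l]$, the double sum is at most $\frac4{3P_l}\sum_{i>l}P_ip_i/\Theta_i\le\frac43P_l$. The right side of \eqref{fix} is thus an order-preserving map of this set of sequences into itself. Its iterates from the constant sequence $3P_l$ decrease, and by dominated convergence their limit solves \eqref{fix}.

This solution is nondecreasing and satisfies $R_{k+1}-R_k\le C/k$. Moreover, $q_k=\sum_{j\ge k}h_j/R_j$. Hence $y_k\to0$ and $R_k(q_k-q_{k+1})=h_k$. The last identity says that
\begin{equation}\label{orth}
\langle v_k,y_{k+1}-y_k\rangle=0\qquad(k>l).
\end{equation}

\noindent\textbf{iv) Proof of \eqref{interp} for $j,k>l$.}
Let $n_k=v_k/(\Theta_kR_k)$. For $i>l$ we have $n_{i+1}-n_i=(\eps\mu_i,0,-\delta_i,0)$, where
\[
\mu_i=\frac{e_i}{R_i}-\frac{e_{i+1}}{R_{i+1}},\qquad
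\delta_i=\frac{P_i}{R_i}-\frac{P_{i+1}}{R_{i+1}}\ge\frac{P_i-P_{i+1}}{3P_l}\ge\frac{b(i)}{Ci}.
\]
By \eqref{easy} and iii), $|\mu_i|\le Cb(i)i^{-\omega-1}\le Ci^{-\omega}\delta_i$. There is also an index $i_0$, independent of $\eps$, such that $\mu_i\ge0$ and $X_i\ge0$ for $i\ge i_0$. For $i,j>l$, define
\[
H_i(j)=\langle n_{i+1}-n_i,\,y_j-y_{i+1}\rangle=\delta_i(p_{i+1}-p_j)+\eps^2\mu_i(X_j-X_{i+1}).
\]
We claim that, for small $\eps$, $H_i(j)\ge0$ when $j>i$ and $H_i(j)\le0$ when $j\le i$. The first summand has these signs. We compare the second with it in three cases.
\begin{itemize}
\item If $j\le2i$, then $|X_j-X_{i+1}|\le Ci^\omega|p_j-p_{i+1}|$ by \eqref{ratios}. In absolute value, the second summand is at most $C\eps^2$ times the first.
\item If $j>2i$ and $i\ge i_0$, the first summand is at least $\delta_ip_{i+1}/C$. The second is at least $-\eps^2\mu_iX_{i+1}\ge-C\eps^2\delta_ip_{i+1}$.
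\item If $j>2i$ and $i<i_0$, the first summand is at least $1/C$. The second is $\cO(\eps^2)$, since $X_j$ is bounded.
\end{itemize}
This proves the claim, and we fix such an $\eps$. By \eqref{orth},
$H_i(j)=\langle n_i,y_i-y_j\rangle-\langle n_{i+1},y_{i+1}-y_j\rangle$. Telescoping gives
\[
\langle n_k,y_k-y_j\rangle=\sum_{i=k}^{j-1}H_i(j)\ge0\ \ (j>k),\qquad
\langle n_k,y_k-y_j\rangle=-\sum_{i=j}^{k-1}H_i(j)\ge0\ \ (j<k).
\]

\noindent\textbf{v) The remaining pairs.}
Letting $j\to\infty$ in iv) gives $\langle v_k,y_k\rangle\ge0$ for $k>l$. For $j\le l<k$, the formulas in i) give $\langle v_k,y_j\rangle\le0$, so \eqref{interp} holds. For $k<l$ it holds because $v_k=0$. For $k=l$ and $j\ne l$,
\[
\langle v_l,y_l-y_j\rangle\ge\zeta_1(\pi_l-\pi_j)-C .
\]
By \eqref{gap}, this is positive once $\zeta_1\pi_l$ is large enough.
\end{proof}

\begin{corollary}\label{cor:exact}
Consider all problems that satisfy Assumptions \ref{as:pb} and \ref{as:par} and have a multiplier.
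\begin{itemize}
\item[(i)] The supremum of the exponents $s$ such that $\E\|x_k-x^*\|^2=\cO(k^{-s})$ on each of them is $\min\{\alpha,\,1-\alpha+2\beta\}$.
\item[(ii)] For every positive sequence $\eta_k\to0$, one of them has $\|x_k-x^*\|^2\ge\eta_kk^{-\tau}$ for infinitely many $k$. In particular, the convergence in Theorem \ref{thm:as} can be arbitrarily slow.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Corollary \ref{cor:rate} gives the upper bound on the error when $\tau>0$. When $\tau=0$, the mean square error is bounded, by the recursion in the proof of Theorem \ref{thm:as}. Theorem \ref{thm:lower} with $b(t)=\log^{-2}(t+1)$ rules out $s>\tau$. To rule out $s>\alpha$, take $f_1=0$ and the two scalar batches $\frac\nu2x^2\pm x$. Then $\E x_{k+1}^2=(1-\nu\gamma_k)^2\E x_k^2+\gamma_k^2$. If $\E x_k^2=o(\gamma_k)$, this positive sequence would eventually increase, a contradiction.

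(ii) Choose increasing integers $k_n$ with $\eta_{k_n}\le16^{-n}$, and put
\[
b(t)=\sum_{n\ge1}4^{-n}\operatorname{sech}\big(n^{-1}\log(t/k_n)\big).
\]
Then $b(k_n)^2\ge\eta_{k_n}$ and $\int b(t)\,dt/t\le\pi\sum n4^{-n}<\infty$. As a function of $\log t$, the $n$th term has first and second derivatives bounded by $1/n$ times itself. Each term is negligible against the next as $t\to\infty$. So \eqref{slow} holds, and Theorem \ref{thm:lower} applies.
\end{proof}

\subsection{Arbitrary nonincreasing step sizes.}
Without the factor, Corollary \ref{cor:exact} gives the exponent $\min\{\alpha,1-\alpha\}$, which is at most $\frac12$. We now show that this barrier persists for other schedules, even those tuned to the horizon.

Let $\mathcal P$ be the class of problems \eqref{class} with $d=3$, $m=4$ and $\nu=\lambda=1$ that have the following properties. The two batches are $\frac12\|x\|^2\pm x^{(3)}$, where $x^{(3)}$ is the third coordinate. The set $\cC$ is given by three linear inequalities, which hold strictly at some point $Bx$. The starting point satisfies $\|x_1\|\le10$.

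\begin{theorem}\label{thm:schedule}
Let $K\ge3$.
\begin{itemize}
\item[(i)] With $\gamma_k=1/(k+1)$ and $\theta_k=\gamma_k/\gamma_{k-1}$, every problem in $\mathcal P$ has
\[
\E\|x_{K+1}-x^*\|^2\le\frac{K+100}{(K+1)^2}.
\]
\item[(ii)] With $\theta_k\equiv1$ and any steps $\frac12\ge\gamma_1\ge\dots\ge\gamma_K>0$, some problem in $\mathcal P$ has
\[
\E\|x_{K+1}-x^*\|^2\ge\frac1{4\sqrt K}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Here $\theta_k=1-\gamma_k=k/(k+1)$. Put $a_k=\E(\|x_k\|^2+\|v_k\|_*^2)$. Then \eqref{step2} with $w^*=0$ gives $(k+1)^2a_{k+1}\le k^2a_k+1$, and $a_1\le100$.

(ii) Define $T_2=0$ and $T_{k+1}=(1-\gamma_k)T_k+1$ for $2\le k\le K$. Since the steps do not increase, induction gives $T_k\le1/\gamma_k$ for $k\le K$. So $T_k$ is nondecreasing. Put $T=T_{K+1}\ge1$ and $\phi=(2KT)^{-1/2}$. Starting from $\chi_2=0$ and $s_2=1$, solve
\[
\chi_{k+1}=(1-\gamma_k)\chi_k+\phi s_{k+1},\qquad s_{k+1}=s_k-\phi\chi_{k+1}.
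\]
We claim that, for $2\le k\le K+1$,
\begin{equation}\label{ind}
\tfrac12\le1-\tfrac{k-2}{2K}\le s_k\le1,\qquad\tfrac12\phi T_k\le\chi_k\le\phi T_k .
\end{equation}
Suppose this holds at $k$. From $(1+\phi^2)\chi_{k+1}=(1-\gamma_k)\chi_k+\phi s_k$ we get $0\le\chi_{k+1}\le\phi T_{k+1}$. Hence $0\le s_k-s_{k+1}\le\phi^2T=1/(2K)$. The lower bound on $\chi_{k+1}$ then follows from $s_{k+1}\ge\frac12$. This proves \eqref{ind}, and so $\chi_{K+1}^2\ge T/(8K)$.

Let $z_1=1$ and $z_{k+1}=(1-\gamma_k)z_k\mp\gamma_k$, with the sign given by the sampled batch. Put $x_1=(0,\frac9{2(1-\gamma_1)},1)$ and
\begin{gather*}
x_2=(0,\tfrac12,z_2),\qquad x_k=(\chi_k,0,z_k)\quad(k\ge3),\\
v_2=(0,4,0,1),\qquad v_3=(-\phi s_3,\tfrac{1-\gamma_2}2,0,s_3),\qquad v_k=s_k(-\phi,0,0,1)\quad(k\ge4).
\end{gather*}
The first equation of \eqref{form} holds, with $y_2=(0,\frac12,z_2,-1)$ and $y_k=(\chi_k,0,z_k,\phi\chi_k)$ for $k\ge3$. For $3\le j,k\le K+1$,
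\[
\langle v_k,y_j\rangle=0,\qquad\langle v_k,y_2\rangle\le\tfrac14-s_k<0,\qquad\langle v_2,y_j\rangle=\phi\chi_j\le1=\langle v_2,y_2\rangle .
\]
By Lemma \ref{lem:form}, these are the iterates of Algorithm 1 for the deterministic set
\[
\cC=\{y:\ \langle v_2,y\rangle\le1,\ \langle v_3,y\rangle\le0,\ \langle v_4,y\rangle\le0\}.
\]
All three inequalities are strict at $(1,0,0,0)$, so the problem belongs to $\mathcal P$.

It remains to estimate $z_{K+1}$. Let $\omega_j=\prod_{i=j+1}^K(1-\gamma_i)$. Then $\sum_{j=2}^K\omega_j^2\le\sum_{j=2}^K\omega_j=T$. Since $\omega_j^2-\omega_{j-1}^2\le2\gamma_j\omega_j^2$, we also have $\sum_{j=2}^K\gamma_j\omega_j^2\ge(1-\omega_1^2)/2$. By the Cauchy--Schwarz inequality,
\[
\E z_{K+1}^2\ge\frac{\omega_1^2}4+\sum_{j=2}^K\gamma_j^2\omega_j^2\ge\frac{\omega_1^2+(1-\omega_1^2)^2}{4T}\ge\frac1{8T}.
\]
Therefore $\E\|x_{K+1}\|^2\ge\frac T{8K}+\frac1{8T}\ge\frac1{4\sqrt K}$.
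\end{proof}

\section{Conclusions.}
The rescaling factor of SPDFP cannot be omitted in general. With exponent $\beta$ in the factor, the worst-case exponent of the mean square error is $\min\{\alpha,1-\alpha+2\beta\}$. Without the factor, the best exponent drops from $1$ to $\frac12$, and the step $c/k$ has no rate at all. Bounded multipliers restore the asymptotic rate, but not uniformly over problems. We make no claim that the logarithm in \eqref{epsK} is sharp. We also leave open whether the case $(\alpha,\beta)=(1,0)$ converges when no multiplier exists.

\section{Appendix.}
\subsection{Proof of Lemma \ref{lem:form}.}
The first equation of \eqref{form} combines the two primal updates. When it holds,
\[
Bx_{k+\frac12}+\theta_kMv_k=Bx_{k+1}+(I-M)v_{k+1}+\theta_kMv_k=y_{k+1}+v_{k+1}.
\]
The dual update is therefore equivalent to $y_{k+1}=\Prox_{\frac{\gamma_k}\lambda f_1}(y_{k+1}+v_{k+1})$. This in turn is equivalent to $v_{k+1}\in\frac{\gamma_k}\lambda\partial f_1(y_{k+1})$. \qed

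\subsection{Proof of Lemma \ref{lem:step}.}
Since $y_{k+1}\in\partial f_1^*(w_{k+1})$, equation \eqref{res} gives
\begin{equation}\label{dual}
\begin{aligned}
\cL(x_{k+1},w)-\cL(x_{k+1},w_{k+1})&\le\langle y_{k+1}-Bx_{k+1},w_{k+1}-w\rangle\\
&\le\frac{\gamma_k}2\big(\|\rho_kw_k-w\|_*^2-\|w_{k+1}-w\|_*^2\big).
\end{aligned}
\end{equation}

(i) Put $\Delta=x_{k+1}-x_k$, so that $\nabla f_2(x_k)+B^Tw_{k+1}=-\Delta/\gamma_k-\xi_k$. Smoothness and strong convexity give
\begin{align*}
\cL(x_{k+1},w_{k+1})-\cL(x,w_{k+1})
&\le-\langle\Delta/\gamma_k+\xi_k,\,x_{k+1}-x\rangle+\frac L2\|\Delta\|^2-\frac\nu2\|x_k-x\|^2\\
&=\frac{1-\nu\gamma_k}{2\gamma_k}\|x_k-x\|^2-\frac{\|x_{k+1}-x\|^2}{2\gamma_k}+\langle\xi_k,x-x_k\rangle\\
&\qquad-\langle\xi_k,\Delta\rangle-\frac{1-L\gamma_k}{2\gamma_k}\|\Delta\|^2 .
\end{align*}
When $L\gamma_k\le\frac12$, the last line is at most $\gamma_k\|\xi_k\|^2$. Adding \eqref{dual} proves \eqref{step1}.

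(ii) For $w=w^*$, the left side of \eqref{dual} equals $D(w_{k+1})-\langle x_{k+1}-x^*,B^T(w_{k+1}-w^*)\rangle$. Multiplying \eqref{dual} by $2\gamma_k$ gives
\[
2\gamma_kD(w_{k+1})+\|u_{k+1}\|_*^2\le2\langle x_{k+1}-x^*,B^Tu_{k+1}\rangle+\|\theta_ku_k+(\rho_k-1)\gamma_kw^*\|_*^2 .
\]
Add $\|x_{k+1}-x^*\|^2+\|B^Tu_{k+1}\|^2$ to both sides. Then \eqref{step2} follows from
\[
x_{k+1}-x^*+B^Tu_{k+1}=x_k-x^*-\gamma_k\big(\nabla f_2^{[i_k]}(x_k)-\nabla f_2(x^*)\big).
\]
\qed

\end{document}
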